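# On the Realizability of Aerodynamic Forces and the Existence of Flight Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thrust-propelled vehicle can follow a reference velocity only if some orientation balances the forces acting on it. The known global existence results for these trim conditions rely on symmetry, and it has been asked whether aerodynamics offers a substitute valid for every shape. This paper answers the question for steady incompressible Navier–Stokes flow in three dimensions. The main result is a realization theorem. On any compact range of nonzero airspeeds, and for all flow directions at once, every continuous force law is uniformly approximated by the force on a single rigid body, up to an added orientation-independent drag. The moment can be prescribed at the same time, up to a scale factor. The added drag is not controlled, but it only shifts the loads at which trim fails. As a consequence, there exist a body and a mass for which every body-fixed, non-reversible thrust fails to trim one of six constant-velocity descents. In the other direction, assume that the thrust is unbounded and that actuators balance the torque. Then every smooth body can be trimmed in level or climbing flight with positive thrust, and has at each airspeed an axis along which a reversible thrust trims every load.

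## I. Introduction

Convertible aerial robots meet the air from every direction. Their controllers are therefore built on force models that cover all orientations, and one would like to know what can be asserted about such a model before the vehicle is specified. The most basic question is whether the reference motion admits an equilibrium at all.

The translational dynamics of a vehicle with a body-fixed thrust are

$$m\ddot x=mg+R\,(F+Te), \tag{1}$$

where $m$ is the mass, $g$ the gravity, and $R\in SO(3)$ the orientation. The aerodynamic force $F$ and the unit thrust direction $e$ are expressed in the body frame, and $T$ is the thrust intensity. A *trim condition* is a pair $(R,T)$ satisfying (1) along the reference motion. Since $F$ depends on $R$, this equation is implicit.

It can be solved in closed form for a special family of axisymmetric vehicles [2], and it reduces to a scalar equation in coordinated flight [3]. Pucci [1] proved existence over the whole flight envelope, in the vertical plane, for symmetric shapes under conditions on the thrust direction or on stall. He also asked whether existence follows from aerodynamic properties common to all shapes. He showed that passivity is not enough, using the lift and drag coefficients

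$$c_L=\sin\alpha,\qquad c_D=c_0+1-\cos\alpha . \tag{2}$$

These coefficients are postulated, not derived from a body. The example thus leaves open whether fluid mechanics excludes such laws through some constraint other than passivity.

Constraints of this kind do exist in linearized theories. The Stokes force is linear in the velocity, and the Oseen drag of any body is unchanged when the stream is reversed [4]. Either fact rules out (2). For the Navier–Stokes equations, steady flows past a body [5], [6] and steady free falls [7], [8] are known to exist. To our knowledge, however, the possible dependence of the force on the direction and speed of the stream has not been described. The closest result in spirit that we know is Plakhov's description of scattering by rough bodies in a collisionless medium [9].

This paper shows that, on a compact range of nonzero airspeeds, the Navier–Stokes equations impose no constraint that survives uniform approximation and the addition of an orientation-independent drag. Every continuous force law is realized in this sense by a smooth body diffeomorphic to a ball. This yields bodies without trim conditions, and so answers the question of [1] in the negative. We also prove two existence statements that do hold for every shape, at every Reynolds number. The same examples show that their restrictions cannot be dropped.

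Section II sets the notation and the fluid model, and Section III formulates the problem. Section IV presents the realization theorem and Section V the results on equilibria. Section VI concludes.

## II. Background

### A. Notation

- $\{e_1,e_2,e_3\}$ is the canonical basis and $\mathbb S^2$ the unit sphere. For $k\neq0$, $P_k:=I-kk^\top/|k|^2$.
- $\|\cdot\|_p$ is the norm of $L^p(\mathbb R^3)$. Integrals in space are over $\mathbb R^3$ unless stated otherwise.
- $\mathcal H$ is the Hilbert space of divergence-free fields $w\in L^6$ with $\nabla w\in L^2$. Its compactly supported elements form $\mathcal H_c$, and $\|\cdot\|_{-1}$ is the norm dual to $\|\nabla\cdot\|_2$. Weak convergence in $\mathcal H$ implies strong convergence in $L^4_{\rm loc}$.
- Given $0<V_1\le V_2$, the *envelope* is $\mathcal V:=\{v\in\mathbb R^3: V_1\le|v|\le V_2\}$.
- A *law* is a continuous map $\mathcal V\to\mathbb R^3$. It is *isotropic* if it has the form $-c(|v|)v$.

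### B. Aerodynamic forces

Units are such that the density and viscosity of the fluid equal one. A *body* $\mathcal S$ is the closure of a smooth bounded domain with connected complement. Let $v$ be its velocity relative to the air, in the body frame. The steady disturbance $w$ of the air solves

$$-\Delta w+(w-v)\cdot\nabla w+\nabla p=0,\qquad \operatorname{div}w=0 \tag{3}$$

outside $\mathcal S$, with $w=v$ on $\mathcal S$ and $w\to0$ at infinity. Set

$$\mathcal N_v(w;\phi):=\int\nabla w:\nabla\phi+\big((w-v)\cdot\nabla w\big)\cdot\phi .$$

**Definition 1.** A *steady flow* at velocity $v$ is a field $w\in\mathcal H$, equal to $v$ on $\mathcal S$, such that $\mathcal N_v(w;\phi)=0$ for all $\phi\in\mathcal H_c$ vanishing on $\mathcal S$. Its force $F$ and its moment $M$ about the origin are given by

$$F\cdot\zeta+M\cdot\omega=-\mathcal N_v(w;\phi), \tag{4}$$

for any $\phi\in\mathcal H_c$ equal to $\zeta+\omega\times x$ on $\mathcal S$.

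Eq. (4) is the weak form of the usual stress integrals. A steady flow exists for every $v$ [5], [6]. We do not assume that it is unique. The following facts are classical; see [10] and [6, Sections X.6–X.7].

**Property 1.** *Let $v\ne0$. If $w\in\mathcal H$ solves (3) outside some ball, then $w\in L^4$. Every steady flow past a body satisfies*

$$F\cdot v=-\|\nabla w\|_2^2<0. \tag{5}$$

Eq. (5) is the passivity of the aerodynamic force.

## III. Problem statement

Let $v_r\ne0$ be the reference velocity at a given time, in the inertial frame and in still air. Put $V:=|v_r|$ and $F_g:=m(g-\dot v_r)$. As in [1], we make three modeling assumptions: the aerodynamics are those of steady flow, the thrust is an unbounded external force, and separate actuators balance the torque. The first involves no approximation when $v_r$ is constant.

Define the *load* $(a,b)\in\mathbb R\times[0,\infty)$ by

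$$a:=F_g\cdot v_r/V,\qquad b:=|F_g\times v_r|/V .$$

Constant-velocity flight corresponds to $a^2+b^2=m^2|g|^2$. It is level or climbing if $a\le0$, and descending if $a>0$.

As $R$ ranges over $SO(3)$, the pair $(R^\top v_r,R^\top F_g)$ takes exactly the values $(Vu,\ au+bu^\perp)$, where $u,u^\perp$ are any two orthogonal unit vectors. This leads to the next definition.

**Definition 2.** The load $(a,b)$ *has an equilibrium* at airspeed $V$ if there exist orthogonal unit vectors $u,u^\perp$, a number $T$, and a steady flow at velocity $Vu$ whose force satisfies

$$F+au+bu^\perp+Te=0. \tag{6}$$

Adding an isotropic law $-c(|v|)v$ to $F$ only replaces $a$ by $a-c(V)V$ in (6). Hence, whether *all* loads have an equilibrium depends on the aerodynamics only modulo isotropic laws. The problem is to find which laws, modulo isotropic ones, come from bodies, and what follows for (6).

## IV. Realizable aerodynamic forces

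The main result says that all laws do, up to an arbitrarily small error.

**Theorem 1.** *Let $h_F,h_M:\mathcal V\to\mathbb R^3$ be continuous and let $\varepsilon>0$. There is a continuous function $c:[V_1,V_2]\to\mathbb R$ with the following property. For every constant $c_0\ge0$, there exist a body diffeomorphic to a closed ball and a length $\ell>0$ such that*

$$\big|F-h_F(v)+\big(c_0+c(|v|)\big)v\big|\le\varepsilon,\qquad \big|M/\ell-h_M(v)\big|\le\varepsilon \tag{7}$$

*for every $v\in\mathcal V$ and every steady flow at velocity $v$.*

The proof is in the Appendix. One body serves for all directions and speeds of the envelope. Its lift $P_vF$ is prescribed within $\varepsilon$, and its drag is prescribed within $\varepsilon$ up to a function of the airspeed alone. Some correction to the drag is unavoidable, because $h_F$ need not be passive.

The body is an assembly of distant clouds of small spheres, joined by thin rods. Each cloud acts as a weak porous medium, by the homogenization mechanism of [11], [12]. The central step is to show that the third-order terms in the forces on such media span a dense space of laws. The linear Oseen interactions supply the odd laws and all the lifts. The part of the drag that changes under stream reversal comes from the convective term.

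**Remark.** The bodies so obtained are large and sparse, and $c$ is in general much larger than $h_F$. Theorem 1 concerns what the fluid equations allow, not efficient design. It makes no claim on the stability of the flows.

## V. Existence of equilibrium orientations

By Theorem 1, any failure of (6) that persists under small perturbations of a law also occurs for an actual body. The next theorem gives two instances.

**Theorem 2.** *Let $0<V_1<V_2$.*

*i) Let $d:[V_1,V_2]\to\mathbb S^2$ be continuous and $0<\eta<\pi/4$. There is a body such that, at each $V\in[V_1,V_2]$, some load $(a,0)$ with $a>0$ has no equilibrium, with $T$ of either sign, for any thrust axis at an angle of at least $\eta$ from the line $\mathbb Rd(V)$. If $d(V_1)\perp d(V_2)$, no thrust axis gives equilibria for all loads at both $V_1$ and $V_2$.*

*ii) There is a body such that, at each $V\in[V_1,V_2]$, six loads have the following property: whatever the direction $e$, one of them has no equilibrium with $T\ge0$. For this body and a suitable mass, six constant descending velocities have the same property.*

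*Both bodies can be taken diffeomorphic to a ball.*

The proof is in the Appendix. At each speed, the law (2) is an isotropic drag plus a body-fixed force. Item i) realizes laws of this form, and shows that leaving the vertical plane does not restore the equilibrium. Item ii) concerns the usual case of an engine that cannot reverse, and shows that no way of mounting it need succeed.

One might now expect that nothing can be said for a general shape. Two statements nevertheless hold.

**Theorem 3.** *Consider any body and any airspeed $V>0$.*

*i) For every direction $e$, every load with $a\le0$ has an equilibrium with $T>0$.*

*ii) There is a direction $e$, depending on the body and on $V$, for which every load has an equilibrium with $T\in\mathbb R$.*

The proof is in the Appendix. It combines Galerkin approximation with a topological argument, an approach used by Serre [8] for free fall. The direction in Item ii) is a zero-lift direction, which every three-dimensional body possesses.

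Theorem 2 shows that the restrictions are needed. Item i) does not extend to all $a>0$. In Item ii), the axis cannot in general be chosen freely or independently of $V$, and $T$ cannot be required to be nonnegative.

**Remark.** The proof of Theorem 3 also applies to any continuous model $F=f(v)$, with $f(v)\cdot v<0$ required for Item i) only. If $f(v)=|v|^2f(v/|v|)$, as with the constant coefficients of [1], the axis of Item ii) is independent of $V$. For such models, every shape has a thrust axis giving an equilibrium along every reference trajectory.

## VI. Conclusions

For steady incompressible flow and a compact range of nonzero airspeeds, the force laws of rigid bodies are dense among all continuous laws, modulo isotropic drag. No shape-independent principle can therefore guarantee trim for all loads and all thrust directions. Under the assumptions of Section III, every shape does admit trim in level and climbing flight, and under all loads along one reversible axis per airspeed.

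It remains open whether the isotropic term can be removed when $h_F$ is strictly passive. Other directions are to characterize the laws of convex bodies, and those obtained by averaging unsteady flows.

## Appendix

We begin with the tools used in the proof of Theorem 1. Constants $C$ are uniform in $v\in\mathcal V$, and spaces of laws carry the uniform norm.

Let $O_v$ be the Oseen operator, that is, the Fourier multiplier

$$G(k):=\frac{P_k}{|k|^2-i\,v\cdot k}.$$

If $\|\varphi\|_{-1}<\infty$, then $w=O_v\varphi$ is the unique solution in $\mathcal H$ of $-\Delta w-v\cdot\nabla w+\nabla p=\varphi$, and

$$\|\nabla w\|_2^2=\langle \varphi,w\rangle,\qquad \|\nabla w\|_2\le\|\varphi\|_{-1},\qquad \|w\|_4^4\le C\|\nabla w\|_2^3\,\|\varphi\|_{-1}. \tag{8}$$

The first two relations follow from Plancherel's theorem, as does $\|v\cdot\nabla w\|_{-1}\le\|\varphi\|_{-1}$.

The third is a form of an inequality in [13]. To check it, take $v$ along $e_1$. The multiplier $(|k|+|k\cdot e_1|/|k|)^{-1}$ exceeds $s$ on a set of measure at most $8s^{-4}$, so it maps $L^2$ to $L^4$ [14, Theorem 1.11]. Thus $\|w\|_4\le C(\|\nabla w\|_2+\|\partial_1w\|_{-1})$. Optimizing over dilations gives $\|w\|_4^4\le C\|\nabla w\|_2^3\|\partial_1w\|_{-1}$.

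A *medium* is a function $\kappa\in C_c^\infty(\mathbb R^3)$ with $\kappa\ge0$. Its steady flows are the $w\in\mathcal H$ such that

$$\mathcal N_v(w;\phi)+\int\kappa\,(w-v)\cdot\phi=0\qquad\forall\phi\in\mathcal H_c . \tag{9}$$

Their force and moment are $F=\int\kappa(w-v)$ and $M=\int\kappa\,x\times(w-v)$. By Property 1, such a flow is in $L^4$. Hence

$$w=O_v\big(\kappa(v-w)-\operatorname{div}(w\otimes w)\big). \tag{10}$$

A cutoff argument gives $\langle\operatorname{div}(w\otimes w),w\rangle=0$ for $w\in\mathcal H\cap L^4$. So, by (8),

$$\|\nabla w\|_2^2=\int\kappa\,(v-w)\cdot w\le\tfrac14|v|^2\int\kappa . \tag{11}$$

Call $\kappa$ *weak* if it has exactly one steady flow for each $v\in\mathcal V$, and denote its force by $f_\kappa(v)$. The bound (11), weak compactness and uniqueness show that $f_\kappa$ is continuous. Rotating a weak medium by $Q\in SO(3)$ gives a weak medium with law $(Q\cdot f_\kappa)(v):=Qf_\kappa(Q^\top v)$.

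## Proof of Theorem 1

### A. Expansion of the force

**Lemma 1.** *For every medium $\kappa$ and all small $t>0$, the medium $t\kappa$ is weak. Uniformly on $\mathcal V$,*

$$f_{t\kappa}=-t\Big(\int\kappa\Big)v+t^2F_2[\kappa]+t^3F_3[\kappa]+O(t^4), \tag{12}$$

*where $w_1:=O_v(\kappa v)$, $F_2[\kappa]:=\int\kappa w_1$, and*

$$F_3[\kappa]:=-\int\kappa\,O_v(\kappa w_1+w_1\cdot\nabla w_1).$$

*Proof.* For any flow of $t\kappa$, the equality in (11) gives $\|\nabla w\|_2^2\le t\int\kappa\,v\cdot w$, so $\|\nabla w\|_2\le Ct$. Then (8) and (10) give $\|w\|_4^4\le Ct^3(t+\|w\|_4^2)$, so $\|w\|_4\le Ct$.

Thus all flows lie in a ball of radius $C't$ in $\mathcal H\cap L^4$. For $C'$ large and $t$ small, the right-hand side of (10) maps this ball into itself with Lipschitz constant $O(t)$. This gives existence and uniqueness. Iterating (10) yields

$$w=tw_1-t^2O_v(\kappa w_1+w_1\cdot\nabla w_1)+O(t^3),$$

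and (12) follows. ∎

### B. Density of the third-order terms

**Lemma 2.** *The linear span of the laws $F_3[\kappa]$ is dense in $C(\mathcal V;\mathbb R^3)$.*

*Proof.* Let $\mathcal W$ be their closed complex span. It is invariant under rotations and complex conjugation.

*Step 1: the symbol belongs to $\mathcal W$.* Write $\kappa=\int\hat\kappa(k)e^{ik\cdot x}dk$. For nonzero vectors with $k_1+k_2+k_3=0$, define

$$S(k_1,k_2,k_3;v):=\sum_{\rm perm}G(-k_3)\Big[G(k_1)v+i\big(k_2\cdot G(k_1)v\big)G(k_2)v\Big], \tag{13}$$

where the sum is over the six permutations of the indices. For media $\kappa_j$ and $t_j\geq0$, the coefficient of $t_1t_2t_3$ in $F_3[\sum t_j\kappa_j]$ is

$$-(2\pi)^3\iint\hat\kappa_1(k_1)\,\hat\kappa_2(k_2)\,\hat\kappa_3(k_3)\,S\;dk_1\,dk_2 ,$$

and it lies in $\mathcal W$. Since $|G(k)|\le|k|^{-2}$, the function $\sup_v|S|$ is locally integrable and tempered on $\mathbb R^6$. By multilinearity and density, the integral lies in $\mathcal W$ for all Schwartz functions $\hat\kappa_j$. Concentrating them at the points $k_j$ gives $S(k_1,k_2,k_3;\cdot)\in\mathcal W$.

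Moreover, $S(k_1/\tau,k_2/\tau,k_3/\tau;v)=\tau^3S(k_1,k_2,k_3;\tau v)$ for $\tau>0$. Expanding at $\tau=0$ shows that every homogeneous term of the Taylor series of $S$ in $v$ lies in $\mathcal W$.

*Step 2: odd fields and lifts.* Fix $q\in\mathbb S^2$ and $k\neq0$, and take

$$k_1=q/\delta,\qquad k_2=-k_1-k,\qquad k_3=k,\qquad\delta\to0. \tag{14}$$

Then $G(\pm k_1)$ and $G(\pm k_2)$ equal $\delta^2P_q+O(\delta^3)$, so

$$S=2\delta^2\big[G(-k)P_q+P_qG(k)\big]v+O(\delta^3).$$

The matrices $P_q$ span the symmetric matrices. Hence $[G(-k)A+AG(k)]v\in\mathcal W$ for every real symmetric $A$. Put $k=n/\tau$ with $n\in\mathbb S^2$ and expand in $\tau$. This gives

$$(n\cdot v)^j\big[AP_n+(-1)^jP_nA\big]v\in\mathcal W,\qquad j\ge0. \tag{15}$$

To find the span of these fields, use the Fischer product $\langle p,p'\rangle=p(\partial)p'$ on real homogeneous polynomials of equal degree, extended componentwise. Multiplication by $v_i$ is adjoint to $\partial_i$. For a homogeneous polynomial field $U$ of degree $j+1$ and a matrix $B$,

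$$\langle(n\cdot v)^jBv,U\rangle=j!\,B:DU(n).$$

Fix $j$, suppose that $U$ is orthogonal to all the fields (15), and put $p:=v\cdot U$. Note that $DU\,v=(j+1)U$ and $DU^\top v=\nabla p-U$.

Let $j\ge2$ be even. The matrices $AP_n+P_nA$ are exactly the symmetric $B$ with $n^\top Bn=0$. Therefore $DU+DU^\top=\lambda(v)\,vv^\top$ for $v\neq0$, with $\lambda$ scalar and homogeneous of degree $j-2$. It follows that

$$\nabla p+jU=\lambda|v|^2v,\qquad 2\operatorname{div}U=\lambda|v|^2,\qquad(2j+2)\,p=\lambda|v|^4 .$$

Taking the divergence of the first relation and using the other two, we get

$$|v|^2\Delta p=(j+1)(j+6)\,p .$$

The eigenvalues of $|v|^2\Delta$ on homogeneous polynomials of degree $j+2$ have the form $(j+2)(j+3)-l(l+1)$ with $l\geq0$. All are smaller than $(j+1)(j+6)$. So $p=0$, then $\lambda=0$, and $U=0$. Thus **$\mathcal W$ contains all homogeneous polynomial fields of odd degree at least 3.**

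Let $j$ be odd. Now $AP_n-P_nA=n(An)^\top-(An)n^\top$, and $An$ is arbitrary. Therefore $DU^\top v=DU\,v$, that is, $U=\nabla p/(j+2)$. Since $\langle W,\nabla p\rangle=\langle v\cdot W,p\rangle$, the field $U$ is orthogonal to every $W$ with $v\cdot W\equiv0$. Thus **$\mathcal W$ contains all homogeneous polynomial fields $W$ of even degree at least 2 with $v\cdot W\equiv0$.**

*Step 3: the drag that changes under reversal.* For $\nu\ge1$, let $\mathcal D_\nu$ be the space of polynomials $v\cdot W$, where $W\in\mathcal W$ is a real homogeneous polynomial field of degree $2\nu+4$. This space is finite-dimensional and rotation invariant. By Step 1, it contains the Taylor term of degree $2\nu+5$ of $v\cdot\operatorname{Im}S$.

Put $\xi_j:=P_{k_j}v$ and $\sigma_j:=v\cdot k_j/|k_j|^2$. In $v\cdot S$, the terms with two factors $G$ come in conjugate pairs, so their sum is real. The other terms sum to

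$$\frac{i}{|k_1|^2|k_2|^2|k_3|^2}\sum_{\rm perm}\frac{(k_2\cdot\xi_1)(\xi_2\cdot\xi_3)}{(1-i\sigma_1)(1-i\sigma_2)(1+i\sigma_3)} .$$

Pair $(1,2,3)$ with $(1,3,2)$, using $k_3\cdot\xi_1=-k_2\cdot\xi_1$, and do the same cyclically. This gives

$$v\cdot\operatorname{Im}S=\frac{2\sum_{\rm cyc}(k_2\cdot\xi_1)(\xi_2\cdot\xi_3)\,\sigma_1(\sigma_3-\sigma_2)}{\prod_j|k_j|^2(1+\sigma_j^2)} . \tag{16}$$

Take the limit (14) with $k=n\in\mathbb S^2$. Then $\xi_1,\xi_2\to P_qv$, and

$$\sigma_1=\delta\,q\cdot v,\qquad\sigma_2=-\delta\,q\cdot v+O(\delta^2),\qquad\sigma_3=n\cdot v .$$

The cyclic terms $(1,2,3)$ and $(2,3,1)$ are $O(\delta)$, because $k_2\cdot\xi_1=-n\cdot\xi_1$ and $k_3\cdot\xi_2$ stay bounded. The term $(3,1,2)$ tends to

$$-2\,(q\cdot P_nv)\,|P_qv|^2\,(n\cdot v)(q\cdot v).$$

Multiply (16) by $\prod_j|k_j|^2$, take the Taylor term of degree $2\nu+5$, and let $\delta\to0$. We obtain

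$$(q\cdot v)\,|P_qv|^2\,(q\cdot P_nv)\,(n\cdot v)^{2\nu+1}\in\mathcal D_\nu\qquad\forall q,n\in\mathbb S^2. \tag{17}$$

Restrict $\mathcal D_\nu$ to $\mathbb S^2$. By rotation invariance, each space of spherical harmonics is either contained in it or orthogonal to it in $L^2(\mathbb S^2)$. Let $Y$ be a spherical harmonic of odd degree at most $2\nu-1$ that is orthogonal to $\mathcal D_\nu$. Fix $q$ and set

$$Z(v):=Y(v)\,(q\cdot v)\,|P_qv|^2,\qquad \Lambda(n):=\int_{\mathbb S^2}Z(v)\,(n\cdot v)^{2\nu+2}\,dv .$$

By (17), the derivative of $\Lambda$ along the tangent field $P_nq$ vanishes. So $\Lambda$ is constant on each meridian through $q$, and hence on $\mathbb S^2$.

The polynomial $Z$ is even and has degree at most $2\nu+2$. By the Funk–Hecke formula, the kernel $(n\cdot v)^{2\nu+2}$ multiplies harmonics of even degree $l\le2\nu+2$ by $2\pi\int_{-1}^1t^{2\nu+2}L_l(t)\,dt>0$, where $L_l$ is the Legendre polynomial. So $Z$ is constant on $\mathbb S^2$. Since $Z(q)=0$, we get $Z=0$ and $Y=0$.

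Hence $\mathcal D_\nu$ contains $|v|^6p$ for every homogeneous polynomial $p$ of degree $2\nu-1$.

*Step 4: conclusion.* Let $U$ be a homogeneous polynomial field. If its degree is odd, then $|v|^6U\in\mathcal W$ by Step 2. If its degree is $2\nu-2$, Step 3 gives $W\in\mathcal W$, homogeneous of degree $2\nu+4$, with $v\cdot(|v|^6U-W)\equiv0$. Then $|v|^6U\in\mathcal W$ by Step 2 again. Since $|v|\ge V_1>0$ on $\mathcal V$, the Weierstrass theorem completes the proof. ∎

### C. From linear combinations to sums

Forces of distant media can be added, but not subtracted or rescaled. The next lemma removes this difficulty.

**Lemma 3.** *The laws $\sum_jf_{\kappa_j}+f_0$, with finitely many weak media $\kappa_j$ and $f_0$ isotropic, are dense in $C(\mathcal V;\mathbb R^3)$.*

*Proof.* Let $\mathcal G$ be their closure. It is stable under addition and rotations. The set

$$\mathcal C:=\{f:\ sf\in\mathcal G\ \text{ for all } s\ge0\}$$

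is a closed, rotation-invariant convex cone, and it contains all isotropic laws.

We claim that $\mathcal C$ is a linear space. Suppose that $f\in\mathcal C$ and $-f\notin\mathcal C$. By the Hahn–Banach theorem, some continuous linear functional $\mu$ is nonnegative on $\mathcal C$ and satisfies $\mu(f)>0$. The function $Q\mapsto\mu(Q\cdot f)$ is continuous, nonnegative, and positive at $Q=I$. So $\mu(\bar f)>0$, where $\bar f$ is the average of $Q\cdot f$ over $SO(3)$. But $\bar f$ commutes with rotations and is therefore isotropic. Then $-\bar f\in\mathcal C$, a contradiction.

Now fix $\kappa$ and $s>0$, and let the integer $N$ tend to infinity. With $t=(s/N)^{1/2}$, Eq. (12) gives

$$N\Big(f_{t\kappa}+t\,v\int\kappa\Big)\to sF_2[\kappa].$$

So $F_2[\kappa]\in\mathcal C$, and hence $-F_2[\kappa]\in\mathcal C$. With $t=(s/N)^{1/3}$,

$$N\Big(f_{t\kappa}+t\,v\int\kappa-t^2F_2[\kappa]\Big)\to sF_3[\kappa],$$

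and the left-hand side lies in $\mathcal G$. So $F_3[\kappa]\in\mathcal C$. By Lemma 2, $\mathcal C$ is the whole space. ∎

### D. From media to bodies

The next lemma is a version of the homogenization results of [11], [12]. We prove it because we need connected bodies and all steady flows in an exterior domain.

**Lemma 4.** *For every medium $\kappa$ there are bodies $\mathcal S_N$, diffeomorphic to a ball, with the following property. Let $v_N\to v$ in $\mathcal V$ and let $w_N$ be steady flows past $\mathcal S_N$ at velocity $v_N$, possibly along a subsequence of indices. Then a further subsequence converges weakly to a steady flow of $\kappa$ at velocity $v$, and the forces and moments converge.*

*Proof.* Take a cube with integer vertices whose interior contains $\operatorname{supp}\kappa$. Put $\delta=1/N$, with $N$ large. At each point $y_j\in\delta\mathbb Z^3$ of the cube, place a closed ball of radius

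$$r_j:=\delta^3\big(\kappa(y_j)+\delta\big)/(6\pi).$$

Let $K_N$ be the union of these balls and of a simple path along lattice edges that visits all the $y_j$ and ends at two of them.

*Step 1: test fields vanishing on the balls.* Let $\phi\in\mathcal H_c$ be smooth, and write $y=x-y_j$. Fix a smooth $\chi$ equal to 1 on $[0,\frac14]$ and to 0 on $[\frac13,\infty)$. Define

$$Z_j:=\operatorname{curl}\big(\chi(|y|/\delta)\,\psi_j(|y|)\,\phi(y_j)\times y\big),$$

where $\psi_j(\rho)=\frac12$ for $\rho\le r_j$ and $\psi_j(\rho)=\frac{3r_j}{4\rho}-\frac{r_j^3}{4\rho^3}$ for $\rho>r_j$. For $|y|\le\delta/4$, this is the Stokes flow of a sphere moving with velocity $\phi(y_j)$. Its pressure is $p_j=\frac32r_j\,\phi(y_j)\cdot y/|y|^3$. Also define

$$E_j:=\operatorname{curl}\Big(\chi\big(|y|/(4r_j)\big)\int_0^1t\,\big(\phi(y_j+ty)-\phi(y_j)\big)\times y\;dt\Big).$$

On the $j$-th ball, $Z_j=\phi(y_j)$ and $E_j=\phi-\phi(y_j)$. So the divergence-free field $\tilde\phi_N:=\phi-\sum_j(Z_j+E_j)$ vanishes on all the balls. The supports for different $j$ are disjoint, and

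$$\|\nabla Z_j\|_2^2\le Cr_j,\qquad\|Z_j\|_2^2\le Cr_j^2\delta,\qquad\|E_j\|_{H^1}^2\le Cr_j^3 .$$

Hence $\tilde\phi_N$ is bounded in $H^1$ and tends to $\phi$ in $L^2$, thus also in $L^3$ and $L^4$.

Outside the $j$-th ball, set $\varphi_j:=-\Delta Z_j+\nabla\big(\chi(|y|/\delta)p_j\big)$. This field is supported in $\delta/4\le|y|\le\delta/3$ and is bounded by $Cr_j/\delta^3\le C$. By Stokes' drag formula, $\int \varphi_j=-6\pi r_j\phi(y_j)$. Consequently $\sum_j\varphi_j\rightharpoonup-\kappa\phi$ in $L^2$.

Let $z_N$ be divergence-free fields that vanish on the balls and converge weakly in $H^1_{\rm loc}$ to $z$. Integration by parts gives $\int\nabla z_N:\nabla Z_j=\int \varphi_j\cdot z_N$. Therefore

$$\int\nabla z_N:\nabla\tilde\phi_N\to\int\nabla z:\nabla\phi+\int\kappa\,z\cdot\phi . \tag{18}$$

*Step 2: the rods.* Fix $N$. The field $\tilde\phi_N$ is an $H^1$-limit of smooth divergence-free fields that vanish near the small balls and are supported in one large ball independent of $N$ [6, Section III.4]. The rest of $K_N$ consists of disjoint segments, and each such field vanishes near their ends.

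In a thin tube around a segment, Poincaré's homotopy formula for the retraction onto the axis writes the field as $\operatorname{curl}A$. Here $A$ is smooth, vanishes near the ends, and satisfies $|A|\le C\rho$, where $\rho$ is the distance to the axis. Take a cutoff $\chi_s(\rho)$ equal to 1 for $\rho\le s^2$ and to 0 for $\rho\ge s$, with $|\nabla^l\chi_s|\le C\rho^{-l}/|\log s|$ for $l=1,2$. Then

$$\|\operatorname{curl}(\chi_sA)\|_{H^1}^2\le C/|\log s|\to0\qquad(s\to0).$$

Subtracting these fields, we find $\phi_N\in\mathcal H_c$ that vanishes near $K_N$ and satisfies $\|\phi_N-\tilde\phi_N\|_{H^1}\le1/N$. The conclusions of Step 1 remain valid for $\phi_N$.

Choose smooth fields $\phi^1,\phi^2,\ldots\in\mathcal H_c$ such that every element of $\mathcal H_c$ is an $H^1$-limit of some of them, with uniformly bounded supports. Arrange that $\phi^i=e_i$ near the cube for $i=1,2,3$.

The set $K_N$ is a chain of balls joined by segments, so it has arbitrarily small smooth neighborhoods diffeomorphic to a ball. Let $\mathcal S_N$ be one of them, within distance $1/N$ of $K_N$, on which $\phi^1_N,\dots,\phi^N_N$ vanish.

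*Step 3: the limit.* The field $\Phi_N:=\sum_{i\le3}(v_N\cdot e_i)(\phi^i-\phi^i_N)$ equals $v_N$ on $\mathcal S_N$. It is supported in a fixed ball, is bounded in $H^1$, and tends to zero in $L^3$. By (4) and (5),

$$\|\nabla w_N\|_2^2=\mathcal N_{v_N}(w_N;\Phi_N)\le C\|\nabla w_N\|_2+C\|\Phi_N\|_3\|\nabla w_N\|_2^2 .$$

So $w_N$ is bounded in $\mathcal H$, and a subsequence converges weakly to some $w$.

Pass to the limit in $\mathcal N_{v_N}(w_N;\phi^i_N)=0$. Use (18) with $z_N=w_N-v_N$ for the viscous term, and strong local $L^4$ convergence for the convective term. This gives (9) for each $\phi^i$, and hence for all test fields.

Finally, take $\phi$ equal to $\zeta+\omega\times x$ near the cube in (4). Then

$$F_N\cdot\zeta+M_N\cdot\omega\to-\mathcal N_v(w;\phi)=\int\kappa\,(w-v)\cdot(\zeta+\omega\times x),$$

which is the convergence of the force and moment. ∎

### E. Assembly

We first choose finitely many weak media $\kappa_j$ and distinct points $x_j$ such that, on $\mathcal V$,

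$$\Big|\sum_jf_{\kappa_j}-h_F+(c_0+c)v\Big|\le\frac\varepsilon2,\qquad\Big|\sum_jx_j\times f_{\kappa_j}-h_M\Big|\le\frac\varepsilon2 . \tag{19}$$

They form three groups.

1. By (12) and Lemma 2, the linear span of the laws $f_\kappa$ is dense. Write $h_M=\sum_ie_i\times\frac12(h_M\times e_i)$ and approximate each $\frac12h_M\times e_i$ by a combination $\sum_j\lambda_jf_{\kappa_j}$. Place these media at $x_j=\lambda_je_i$, perturbed slightly so that the points are distinct. This achieves the moment within $\varepsilon/4$.
2. Apply Lemma 3 to $h_F$ minus the total force of the first group. This gives a second group and a function $c$ that achieve the force within $\varepsilon/4$ when $c_0=0$. Neither depends on $c_0$.
3. If $c_0>0$, add $N$ copies of $(c_0/N)\kappa$, where $\int\kappa=1$. By (12), their total force is within $\varepsilon/4$ of $-c_0v$ for large $N$.

Place the last two groups at distinct points so close to the origin that they change the second sum in (19) by at most $\varepsilon/4$. Then (19) holds.

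Now consider the medium $\kappa^\ell:=\sum_j\kappa_j(\cdot-\ell x_j)$. By (11), its steady flows are bounded in $\mathcal H$ independently of $\ell$. Take any sequences $\ell\to\infty$ and $v_\ell\to v$ in $\mathcal V$, and any corresponding flows $w_\ell$. Every weak limit point of $w_\ell(\cdot+\ell x_j)$ solves (9) for $\kappa_j$, so it is the unique flow of that medium. Hence

$$F\to\sum_jf_{\kappa_j}(v),\qquad M/\ell\to\sum_jx_j\times f_{\kappa_j}(v).$$

Since $\mathcal V$ is compact, we can fix $\ell$ so that all flows of $\kappa^\ell$ satisfy (7) with $3\varepsilon/4$ in place of $\varepsilon$.

Apply Lemma 4 to $\kappa^\ell$. If infinitely many $\mathcal S_N$ had a flow violating (7), a limit of these flows would contradict the choice of $\ell$. So $\mathcal S_N$ is the required body for large $N$. ∎

## Proof of Theorem 2

In both items we apply Theorem 1 with $h_M=0$. We write $D(V):=(c_0+c(V))V$, and take $c_0$ so large that $D>0$ on $[V_1,V_2]$ and $D(V_2)>D(V_1)+4$.

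### Proof of Item i)

Take $h_F(v)=d(|v|)$ and $\varepsilon<\sin\eta$. For the load $(D(V),0)$, Eqs. (6) and (7) give $|Te+d(V)|\le\varepsilon$. So the thrust axis makes an angle smaller than $\eta$ with $\mathbb Rd(V)$. No axis is that close to two orthogonal lines, since $\eta<\pi/4$. ∎

### Proof of Item ii)

Let $A=\operatorname{diag}(1,2,3)$, $b_+=1/20$ and $b_-=1/200$. The intervals $I_\pm:=[b_\pm/4,\,2b_\pm]$ are disjoint. Choose a continuous $\sigma:[0,1]\to[-1,1]$ equal to $\pm1$ on $I_\pm$ and to 0 on $[\frac12,1]$. With $u=v/|v|$ and $r_j:=|P_{e_j}u|$, set

$$h_F(v):=-Au+\frac1{10}\sum_{j=1}^3r_j\,\sigma(r_j)\,e_j .$$

Fix $i\in\{1,2,3\}$ and a sign. Write $b=b_\pm$, $r=r_i$, and $X:=h_F+iu+bu^\perp$. We claim that for all orthonormal pairs $u,u^\perp$,

$$X\neq0\qquad\text{and}\qquad\pm X\cdot e_i\ge-|X|/2 . \tag{20}$$

Since $r_j^2+r_l^2\ge1$ for $j\ne l$, at most one $r_j$ is below $\frac12$. So the last term of $h_F$ has norm at most $r/10$. The vector $(iI-A)u$ is orthogonal to $e_i$ and has norm in $[r,2r]$. Also $|u^\perp\cdot e_i|\le r$. In particular $|X\cdot e_i|\le r/5$. There are three cases.

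- If $r\ge2b$, then $|X|\ge r-b-r/10\ge2r/5>0$.
- If $r\le b/4$, then $|X|\ge b-21r/10$, which is positive and at least $r$.
- If $r\in I_\pm$, then $\pm X\cdot e_i\ge r/10-br>0$.

Each case gives (20).

By compactness, there is $\varepsilon>0$ such that every $X'$ within $\varepsilon$ of such an $X$ satisfies $\pm X'\cdot e_i>-|X'|/\sqrt3$, and in particular $X'\neq0$. Take the body of Theorem 1 for this $\varepsilon$, and the six loads $(D(V)+i,\ b_\pm)$.

An equilibrium with $T\ge0$ gives $X'=-Te$. Hence $T>0$ and $\pm e\cdot e_i<1/\sqrt3$. But every unit vector satisfies $\pm e\cdot e_i\ge1/\sqrt3$ for some $i$ and some sign. So one of the six loads has no such equilibrium.

Finally, choose the mass by $m|g|=D(V_2)$. The norm of the load $(D(V)+i,b_\pm)$ is smaller than $m|g|$ at $V_1$ and larger at $V_2$. It therefore equals $m|g|$ at some intermediate speed, where it is the load of a constant-velocity descent. The condition $\pm e\cdot e_i<1/\sqrt3$ does not involve the speed, so the same conclusion holds for these six descents. ∎

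## Proof of Theorem 3

### A connected set of flows

We construct a compact connected set $\Gamma\subset\mathbb S^2\times\mathbb R^3$ with three properties.

- **P1:** if $(u,F)\in\Gamma$, then $F$ is the force of a steady flow at velocity $Vu$.
- **P2:** $\Gamma$ projects onto $\mathbb S^2$.
- **P3:** for every continuous $X:\Gamma\to\mathbb R^3$, one has $P_uX(u,F)=0$ at some point of $\Gamma$.

For a continuous model $f$, the graph of $u\mapsto f(Vu)$ satisfies P2, and P3 by the hairy ball theorem. The construction is needed because steady flows may not be unique.

Hopf's extension [6, Section X.4] gives a linear map $v\mapsto\Phi_v\in\mathcal H_c$, with $\Phi_v$ smooth and equal to $v$ on $\mathcal S$, such that

$$\Big|\int(z\cdot\nabla\Phi_v)\cdot z\Big|\le\tfrac12\|\nabla z\|_2^2$$

for $|v|=V$ and all $z\in\mathcal H_c$ vanishing on $\mathcal S$. Hence

$$\mathcal N_v(\Phi_v+z;z)\ge\tfrac12\|\nabla z\|_2^2-C\|\nabla z\|_2 . \tag{21}$$

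Take nested finite-dimensional spaces $\mathcal E_N$ of smooth divergence-free fields with compact support outside $\mathcal S$. Choose them so that each test field of Definition 1 is an $H^1$-limit of their elements, with uniformly bounded supports. Let $\mathcal R_N(u,z)\in\mathcal E_N$ represent the functional $\mathcal N_{Vu}(\Phi_{Vu}+z;\cdot)$ on $\mathcal E_N$, for the scalar product of $\mathcal H$.

By Sard's theorem, $\mathcal R_N:\mathbb S^2\times\mathcal E_N\to\mathcal E_N$ has a regular value of norm at most $1/N$. By (21), its preimage is a closed oriented surface, bounded independently of $N$. The projection of this surface to $\mathbb S^2$ has, up to sign, the Brouwer degree of $\mathcal R_N(u,\cdot)$ on a large ball. That degree is 1, again by (21).

Some component $\Sigma_N$ therefore projects with nonzero degree, and in particular onto $\mathbb S^2$. The pullback of $T\mathbb S^2$ to $\Sigma_N$ has Euler number twice that degree. So each of its continuous sections vanishes somewhere.

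On $\Sigma_N$, define $F$ by $F\cdot\zeta=-\mathcal N_{Vu}(\Phi_{Vu}+z;\Phi_\zeta)$. Let $\Gamma_N$ be the image of $\Sigma_N$ under $(u,z)\mapsto(u,F)$. These sets are compact, connected, uniformly bounded, and satisfy P2 and P3. A subsequence converges in the Hausdorff metric to a compact connected set $\Gamma$.

Property P2 passes to the limit. So does P3, after extending $X$ continuously to $\mathbb S^2\times\mathbb R^3$. Property P1 follows by taking weak limits of the Galerkin solutions.

### Reduction to $b=0$

Let $J=\mathbb R$, or let $J=(0,\infty)$ and $a\le0$. We claim that if

$$F+au+Te=0\quad\text{for some }(u,F)\in\Gamma\text{ and }T\in J, \tag{22}$$

then every load $(a,b)$ has an equilibrium with $T\in J$.

Suppose that this fails for some $b>0$. Consider the discs

$$\Delta_u:=\{-au+y:\ y\perp u,\ |y|\le b\}.$$

An equilibrium is obtained whenever $F+Te$ lies on the rim of $\Delta_u$. Let $\Gamma'$ be the set of $(u,F)\in\Gamma$ for which $F+Je$ meets $\Delta_u$.

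The set $\Gamma'$ is nonempty by (22). It is closed, because the corresponding values of $T$ are bounded. When $J=(0,\infty)$, the limit value $T=0$ is excluded by (5), which gives $F\cdot u<0\le-a$.

At each point of $\Gamma'$ one has $u\cdot e\ne0$. Otherwise, increasing $T$ would move $F+Te$ within the plane of the disc until it reached the rim. So the intersection is transversal, and it occurs at an interior point of the disc. Hence $\Gamma'$ is open in $\Gamma$.

By connectedness, $\Gamma'=\Gamma$. But P2 gives a point of $\Gamma$ with $u\perp e$. This contradiction proves the claim.

### Proof of Item i)

For $a\le0$, Eq. (5) shows that $n:=-(F+au)/|F+au|$ is well defined on $\Gamma$ and satisfies $n\cdot u>0$. Suppose that $n\ne e$ throughout $\Gamma$. Take a nowhere vanishing continuous tangent field $Y$ on $\mathbb S^2\setminus\{e\}$. Then $X:=Y(n)$ is nonzero and orthogonal to $n$, so it is never parallel to $u$. This contradicts P3.

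Hence $n=e$ somewhere on $\Gamma$. This is (22) with $T>0$, and the claim concludes the proof. ∎

### Proof of Item ii)

Apply P3 to $X=F$. This gives $(u_0,F_0)\in\Gamma$ with $F_0$ parallel to $u_0$. Take $e=u_0$. For every $a$, Eq. (22) holds at this point with $T=-a-F_0\cdot u_0$. The claim with $J=\mathbb R$ concludes the proof. ∎
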